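# The Exact Asymptotic Worst-Case Bias of Weighted Means over Similar Punctured Square Patches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorems of Hu, Li and Liu for the Non-Local Means Filter use weights computed from patches whose central pixel is removed. We determine what this device guarantees when the similarity kernel is an arbitrary positive function. The mean is taken over $n$ similar $d\times d$ patches, which may overlap each other but not the reference patch, with $d$ fixed and $n\to\infty$. For Gaussian noise in a flat square region, the largest possible bias tends to the expected maximum of $m=(d+1)^2/4-1$ independent noise values. For impulse noise of probability $p$ in such a region, the smallest possible expected share of weight given to impulses tends to $p^m$. The corresponding asymptotic bounds hold for every image. For mixed noise, no such weighted mean is consistent at a gray value different from the mean of the impulses. Among symmetric patch shapes, the worst-case Gaussian bias vanishes exactly for the sum-free ones.

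## 1 INTRODUCTION

This paper asks how far the convergence theory of (Hu et al., 2012) for the Non-Local Means Filter (NL-means) of (Buades et al., 2005) can be extended to other measures of patch similarity and to impulse noise.

We begin with the noise model. The original image is a map $u:\mathbb Z^2\to[0,L]$. The noisy values are independent, with
$$
v(l)=\begin{cases}u(l)+\eta(l)&\text{with probability }1-p,\\ \text{a uniform variable on }[0,L]&\text{with probability }p,\end{cases}
$$
where $\eta(l)$ has law $N(0,\sigma^2)$, $0\le p<1$ and $(p,\sigma)\ne(0,0)$. The noise is Gaussian if $p=0$, impulse if $\sigma=0$, and mixed otherwise.

The similarity principle of (Li et al., 2011) says that, for Gaussian noise, NL-means over $n$ similar patches converges to the true value. The rate $o(n^{-1/2+\epsilon})$ is stated in (Hu et al., 2012) and proved in (Hu et al., 2016), where the argument covers fixed weights satisfying a moment condition. These results use *punctured* patches, so that the weight of a pixel is independent of its value. Hu et al. argue that this keeps the estimator nearly unbiased even for overlapping patches, because each pixel affects only a few weights.

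Related effects are known. Heavy-tailed weights independent of the data can give a random, but unbiased, limit (Breiman, 1965). Selecting terms of a sequence according to their predecessors gives a finite-sample bias, the "hot hand" bias (Miller and Sanjurjo, 2018). In (Jin et al., 2012) the dependence is avoided by computing weights on one color of a checkerboard and averaging over the other. To our knowledge, the worst case over all punctured weights has not been determined.

We first (cf. Section 2) determine this worst case for square patches, and find the shapes for which the argument of Hu et al. is valid uniformly in the kernel. We then (cf. Section 3) give lower bounds for impulse and mixed noise, and an example with the usual exponential weights. The proofs are in Section 4.

The main lower bound uses the polynomial argument for line percolation of (Balister et al., 2018), with a count of standard monomials as in (Nie and Wang, 2015). Grouping the pixels by a proper coloring is an idea from hat guessing games (Feige, 2010). These tools give the exponent $m+1$. The sharp exponent $m$ requires in addition an inequality for small down-sets and a localization argument.

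## 2 BIAS THEOREMS FOR NON-LOCAL MEANS

Let $d=2r+1\ge3$, let $|\cdot|$ be the sup norm, and set $\mathcal N_j=\{l:|l-j|\le r\}$. A *shape* is a nonempty set $B\subset\mathcal N_0\setminus\{0\}$ with $B=-B$. The *square shape* is $B=\mathcal N_0\setminus\{0\}$.

Fix a pixel $i$, and let $\mu$ be the law of $v(i)$. As in (Hu et al., 2012), $I_i$ is the set of $j$ such that $v(\mathcal N_j)$ and $v(\mathcal N_i)$ have the same law. Their weights are, for the square shape,
$$
w^0(i,j)=\exp\Big(-\frac{\sum_{z\in B}a(z)\,(v(i+z)-v(j+z))^2}{2\sigma_r^2\sum_{z\in B}a(z)}\Big),\qquad a(z)>0. \tag{1}
$$

Throughout, $S$ is a deterministic set of $n$ pixels $j\in I_i$ with $|j-i|\ge d$. We thus leave out the boundedly many patches that meet $\mathcal N_i$. In the theorems of Hu et al. they contribute only $O(1/n)$.

**Definition 2.1.** A *kernel* is a measurable function $f:\mathbb R^B\times\mathbb R^B\to(0,\infty)$. It defines the *punctured weighted mean*
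$$
\hat v=\sum_{j\in S}\pi_j\,v(j),\qquad \pi_j=\frac{w_j}{\sum_{l\in S}w_l},\qquad w_j=f\big(v(i+B),v(j+B)\big).
$$
The expected share of weight given to a Borel set $A$ of gray values is
$$
\nu(A)=\mathbb E\sum_{j\in S}\pi_j\mathbf 1\{v(j)\in A\}.
$$

Thus $\mathbb E\hat v$ is the mean of $\nu$, and $\nu=\mu$ when the patches are disjoint.

Call $j$ and $l$ *adjacent* if $j-l\in B$. Let $\omega\ge2$ be the largest size of a *clique*, that is, a set of pairwise adjacent points of $\mathbb Z^2$. For the square shape $\omega=k$, where
$$
k=(r+1)^2,\qquad m=k-1.
$$
Below, $X_1,X_2,\dots$ are independent with law $\mu$.

**Theorem 2.1.** *Let $B$ be the square shape and let $\mu(A)=\alpha\in(0,1)$.*

*(a) For every $n$ we have $\nu(A)\ge\alpha^k$, even if a different kernel is used for each $j$.*

*(b) There are numbers $\epsilon_n\to0$, depending only on $d$ and $\alpha$, such that for every image, every $S$ and every kernel common to all $j$,*
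$$
\nu(A)\ge\alpha^m-\epsilon_n .
$$

*(c) For every $\phi\in L^1(\mu)$,*
$$
\limsup_{n\to\infty}\ \sup\int\phi\,d\nu\le\mathbb E\max\big(\phi(X_1),\dots,\phi(X_m)\big),
$$
*where the supremum is over kernels, images and sets $S$ of size $n$, with $\mu$ fixed.*

The next theorem shows that (b) and (c) are sharp. We call $S$ a *flat square* if it is a square and $u=u(i)$ on all $\mathcal N_j$, $j\in S$.

**Theorem 2.2.** *For every shape and every real Borel function $\phi\in L^2(\mu)$ there is a kernel, not depending on $n$, such that along growing flat squares*
$$
\sum_{j\in S}\pi_j\,\phi(v(j))\ \xrightarrow{\ d\ }\ \max\big(\phi(X_1),\dots,\phi(X_{\omega-1})\big).
$$
*The expectations converge as well.*

Take $\phi(y)=\pm(y-u(i))$. For Gaussian noise and the square shape we obtain, along flat squares,
$$
\lim_{n\to\infty}\ \sup_f|\mathbb E\hat v-u(i)|=\sigma\,\mathbb E\max(Z_1,\dots,Z_m), \tag{2}
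$$
where the $Z_c$ are independent standard normal variables. For $d=3,5,7,9$ the limit is about $0.85\sigma$, $1.42\sigma$, $1.74\sigma$, $1.95\sigma$.

The bias comes from the normalization. On a clique $K$, the punctured weight $\prod_{l\in K\setminus\{j\}}h(v(l))$ is proportional to $1/h(v(j))$. In a large region one pixel of the clique is spent on marking its position, which leaves $m$ pixels to choose from. Theorem 2.1 says that no arrangement of overlapping patches does better.

The extremal kernel is unbounded, but by truncation the supremum in (2) is the same over bounded kernels. For Gaussian noise the particular weights (1) give no bias at all, since they are unchanged when $\eta$ is replaced by $-\eta$. By (2), puncturing and bounded overlap cannot replace this symmetry for square patches. For some other shapes they can.

A shape is *sum-free* if $z+z'\notin B$ for all $z,z'\in B$, or equivalently if $\omega=2$.

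**Theorem 2.3.** *There is a constant $C_d$ such that, for every shape, image, set $S$ and kernel,*
$$
\nu\le\big(\omega-1+C_d\,n^{-1/(\omega-1)}\big)\,\mu . \tag{3}
$$
*Suppose the noise is Gaussian. If $B$ is sum-free and $n\ge2$, then*
$$
\sup_f|\mathbb E\hat v-u(i)|\le C_d\,\sigma\sqrt{\log n}\,/\,n .
$$
*If $B$ is not sum-free, some kernel has limiting bias at least $\sigma/\sqrt\pi$ along flat squares.*

An example of a sum-free shape is the checkerboard $\{z\in\mathcal N_0:z_1+z_2\text{ odd}\}$. Unlike in (Jin et al., 2012), the mean may here run over pixels of both colors.

## 3 IMPULSE AND MIXED NOISES

For a fixed bounded kernel, the law of large numbers shows that impulses receive the share $p$ of the weight in the limit. The previous theorems give the exact improvement obtainable from other kernels.

**Corollary 3.1.** *Consider impulse noise and the square shape. For all sequences of kernels, images and sets $S$ with $n\to\infty$, the expected share of weight given to impulses has lower limit at least $p^m$. If $u(i)=0$, then also*
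$$
\liminf_{n\to\infty}\mathbb E|\hat v-u(i)|\ge\frac{L\,p^m}{m+1}.
$$
*Along flat squares, each bound is attained by a kernel that may depend on $u(i)$ but not on $n$.*

For $d=3$, $p=0.5$ and $L=255$, this error is about 8 gray levels. In general, errors of opposite signs can cancel, but they cannot do so completely.

**Theorem 3.2.** *Let $0<p<1$ and $\sigma\ge0$. For every shape and every $n$, even with a different kernel for each $j$,*
$$
\mathbb E|\hat v-u(i)|\ge p\,\Big|\frac L2-u(i)\Big|\,\Big(\frac{\min(p,1-p)}2\Big)^{|B|}.
$$
*In particular, for a fixed shape and $u(i)\ne L/2$, no sequence of punctured weighted means converges to $u(i)$ in probability.*

We do not claim that this constant is sharp. The filter NLMixF of (Hu et al., 2012) is not a punctured mean, since its ROAD statistics involve $v(j)$. Theorem 3.2 shows that, for a mean over $S$, consistency cannot be obtained from a distance between punctured patches and a spatial factor alone.

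Finally, overlap can produce a large bias with the weights (1) themselves, if their parameters are allowed to vary.

**Theorem 3.3.** *For every integer $M\ge2$ there exist a patch size $d$, an impulse noise with $p<1/M$, an image with $u(i)=0$, and weights (1) with $a(z)$ nonincreasing in $|z|$, such that the following holds for $S=I_i\setminus\{i\}$. Each patch centered in $S$ meets only a fraction $1/M$ of these patches, and yet*
$$
\mathbb E\hat v\ge L/71,\qquad\text{whereas}\qquad \mathbb Ev(j)=pL/2\quad(j\in S).
$$
*If $v(i)$ is included with weight $\max_{j\in S}w^0(i,j)$, the expectation is still at least $L/142$.*

The last convention is the one used for NL-means in the simulations of (Hu et al., 2012). The example does not cover the central weight $w^0(i,i)=1$.

## 4 PROOFS OF THE THEOREMS

### 4.1 A Random Selection

The reference patch is independent of all patches centered in $S$. In proving bounds uniform in the kernel, we may therefore condition on it and regard $w_j$ as a function of $v(j+B)$ alone.

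Let $\zeta_j$ be independent standard exponential variables, independent of $v$, and define the *scores* $b_j=w_j/\zeta_j$. They are almost surely distinct. Let $J$ be the pixel of $S$ with the largest score. Then $\mathbb P(J=j\mid v)=\pi_j$, so $\nu$ is the law of $v(J)$.

Let $Q$ be the set of $j\in S$ whose score exceeds that of every other pixel of $S$ not adjacent to $j$. Then $Q$ is a clique containing $J$, and the event $\{j\in Q\}$ does not involve $v(j)$. Hence
$$
\nu(A)\le\sum_{j\in S}\mathbb P(j\in Q,\ v(j)\in A)=\mu(A)\,\mathbb E|Q|\le\omega\,\mu(A). \tag{4}
$$
So far the kernel may depend on $j$.

With a common kernel, the scores have the same continuous tail $g(t)=\mathbb P(b_j>t)$, and each $U_j=g(b_j)$ is uniform on $[0,1]$. We shall use the following fact.

> **(F)** For $K\subset S$, there are at least $n/d^2-4|K|$ pixels of $S$ whose windows are disjoint from each other and from those of $K$.

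Indeed, some residue class modulo $d\mathbb Z^2$ contains at least $n/d^2$ pixels of $S$, and any window meets at most four windows centered in that class.

Scores with disjoint windows are independent. Taking $K=\{j\}$ and using symmetry, we get
$$
\mathbb P(J=j)\le 2d^2/n\qquad(n\ge6d^2). \tag{5}
$$

### 4.2 Two Lemmas

A set $D\subset[0,1)^k$ is a *down-set* if $y\in D$ whenever $0\le y\le x$ coordinatewise for some $x\in D$.

**Lemma 4.1.** *Let $D$ be a Borel down-set and $0<\rho<1$. Then $\operatorname{vol}(D\cap[0,\rho)^k)\ge\rho^k\operatorname{vol}D$. If $\operatorname{vol}D<\rho^{hk}$ for an integer $h>k$, then*
$$
\operatorname{vol}(D\cap[0,\rho)^k)\ge(1-k/h)\,\rho^{k-1}\operatorname{vol}D .
$$

*Proof.* The first claim follows from $\rho D\subset D$.

For the second, note that $x_1\cdots x_k\le\operatorname{vol}D$ for $x\in D$. So every $x\in D$ has a coordinate smaller than $\rho^h$.

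The intervals $[\rho^s,\rho^{s-1})$, $1\le s\le h$, are disjoint, and a point has coordinates in at most $k$ of them. Hence for some $s$ the set $D'$ of points of $D$ with no coordinate in $[\rho^s,\rho^{s-1})$ has volume at least $(1-k/h)\operatorname{vol}D$.

On $D'$, keep the coordinates smaller than $\rho^s$ and multiply the others by $\rho$. This map is injective, because the multiplied coordinates remain at least $\rho^s$. It takes values in $D\cap[0,\rho)^k$. At least one coordinate is kept, so its Jacobian is at least $\rho^{k-1}$. ∎

**Lemma 4.2.** *Let $Y=(Y_1,\dots,Y_k)$ have independent components, and let $0<\alpha<1$. For each $c$, let $\beta_c$ be a real function of $Y_{-c}=(Y_{c'})_{c'\ne c}$, and let $A_c$ be an event determined by $Y$ with $\mathbb P(A_c\mid Y_{-c})\ge\alpha$. Suppose that $\max_c\beta_c$ is almost surely attained at a unique index $C$. For $t\in\mathbb R$ put $E=\{\beta_C>t\}$. Then*
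$$
\mathbb P(E\cap A_C)\ge\alpha^k\,\mathbb P(E).
$$
*If $\mathbb P(E)<\alpha^{hk}$ for an integer $h>k$, then*
$$
\mathbb P(E\cap A_C)\ge(1-k/h)\,\alpha^{k-1}\,\mathbb P(E).
$$

*Proof.* Fix a rational $\rho\in(0,\alpha)$. For the second claim, take it so close to $\alpha$ that $\mathbb P(E)<\rho^{hk}$. Let $q\to\infty$ through integers with $\rho q$ an integer.

*Step 1: a finite grid.* Take $q$ independent copies of each $Y_c$. Each point of the grid $\{1,\dots,q\}^k$ then gives a copy of $Y$. Let $E_q$ and $G_q$ be the sets of grid points at which $E$ and $E\cap A_C$ hold, respectively. Two points that differ in every coordinate give independent copies. Hence $|E_q|/q^k$ and $|G_q|/q^k$ have variance at most $k/q$, and converge in probability to $\mathbb P(E)$ and $\mathbb P(E\cap A_C)$.

On a grid line in direction $c$, the number $\beta_c$ is constant. Call it the *value* of the line, and call a point *marked on that line* if $A_c$ holds there. By Hoeffding's inequality, with probability at least $1-kq^{k-1}e^{-2(\alpha-\rho)^2q}$, every line has at least $\rho q$ marked points. We work on this event, and assume that $C$ is unique at each grid point.

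*Step 2: polynomials.* Let $\mathcal P$ be the space of real polynomials of degree less than $\rho q$ in each of $k$ variables. We claim that any $P\in\mathcal P$ vanishing on $G_q$ vanishes on $E_q$.

Suppose not. Among the lines on which $P$ is not identically zero, choose one of largest value. This value exceeds $t$. The restriction of $P$ to the line has fewer than $\rho q$ roots, so $P(x)\ne0$ at some marked point $x$. Every line through $x$ was a candidate in our choice. Thus $C(x)$ is the direction of the chosen line, and $x\in G_q$. This is a contradiction.

It follows that the restriction of $\mathcal P$ to $E_q$ has dimension at most $|G_q|$.

*Step 3: standard monomials.* Call $\gamma\in\mathbb Z_{\ge0}^k$ *standard* if $x^\gamma$, as a function on $E_q$, is not a linear combination of lexicographically smaller monomials. The standard monomials form a basis of the functions on $E_q$, so there are $|E_q|$ of them. Every monomial multiple of a nonstandard monomial is nonstandard. Also $x_c^q$ is nonstandard, since $\prod_{s=1}^q(x_c-s)$ vanishes on the grid. Therefore
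$$
D=\bigcup_{\gamma\text{ standard}}q^{-1}\big(\gamma+[0,1)^k\big)
$$
is a down-set in $[0,1)^k$ of volume $|E_q|/q^k$.

The standard monomials belonging to $\mathcal P$ are linearly independent on $E_q$. By Step 2,
$$
\operatorname{vol}(D\cap[0,\rho)^k)\le|G_q|/q^k .
$$
Apply Lemma 4.1, let $q\to\infty$, and then let $\rho\uparrow\alpha$. ∎

### 4.3 Proof of Theorem 2.1

Color $\mathbb Z^2$ by its $k$ residue classes modulo $(r+1)\mathbb Z^2$, numbered cyclically. No punctured patch contains a pixel of the same color as its center.

For nonempty $T\subset S$, let $b_T$ be the largest score in $T$, attained at $J_T$. Let $Y_c$ consist of the relevant values $v(l)$ of color $c$, together with the variables $\zeta_j$ of color $c+1$. Let $\beta_c$ be the largest score of color $c$ in $T$, attained at $J_c$, and put $A_c=\{v(J_c)\in A\}$. If $T$ has no pixel of color $c$, let $\beta_c=0$ and let $A_c$ be the sure event.

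Both $\beta_c$ and $J_c$ are functions of $Y_{-c}$, so $\mathbb P(A_c\mid Y_{-c})\ge\alpha$ and Lemma 4.2 applies. Taking $T=S$ and $t=0$ proves (a).

For (b), fix $h>k$ and put $\delta=\alpha^{hk}$. The lemma also gives
$$
\mathbb P\big(b_T>t,\ v(J_T)\in A\big)\ge(1-k/h)\,\alpha^m\,\mathbb P(b_T>t)\quad\text{whenever }\mathbb P(b_T>t)<\delta. \tag{6}
$$

Fix an integer $R\ge4d$ and tile $\mathbb Z^2$ by $R\times R$ cells. Discard the pixels of $S$ whose window is not contained in a single cell. By averaging over translates of the tiling, we can arrange that at most $2dn/R$ pixels are discarded. Let $J'$ be the remaining pixel of largest score. By (5), for large $n$,
$$
\mathbb P(J\ne J')\le4d^3/R .
$$

Group the remaining pixels by cell into nonempty sets $T_1,\dots,T_N$. Then $N\ge n/(2R^2)$, and the values and scores in different cells are independent. Put
$$
F_s(t)=\mathbb P(b_{T_s}>t)\le R^2g(t),\qquad V_s=\max_{s'\ne s}b_{T_{s'}} .
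$$
Since $\mathbb EF_s(V_s)=\mathbb P(J'\in T_s)$, these expectations sum to 1.

Choose one pixel in each cell. The event $F_s(V_s)\ge\delta$ forces $U_j\ge\delta/R^2$ for the $N-1$ chosen pixels outside $T_s$. Its probability is therefore at most $(1-\delta/R^2)^{N-1}$. Applying (6) conditionally on $V_s$ gives
$$
\begin{aligned}
\mathbb P(v(J')\in A)&\ge(1-k/h)\,\alpha^m\sum_s\mathbb E\big[F_s(V_s)\mathbf 1\{F_s(V_s)<\delta\}\big]\\
&\ge(1-k/h)\,\alpha^m\big(1-N(1-\delta/R^2)^{N-1}\big).
\end{aligned}
$$
Let $n\to\infty$, and then $R,h\to\infty$. All estimates are uniform in the image, the set $S$ and the kernel, so (b) follows.

For (c), take any sequence $\nu_n$ of such laws with $|S|=n$. By (b), or by (4) when $\mu(\phi\le y)\in\{0,1\}$,
$$
\liminf_n\nu_n(\phi\le y)\ge\mu(\phi\le y)^m\qquad(y\in\mathbb R).
$$
The right side is the distribution function of $\max_{c\le m}\phi(X_c)$. Now write
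$$
\int\phi\,d\nu_n=\int_0^\infty\nu_n(\phi>y)\,dy-\int_{-\infty}^0\nu_n(\phi\le y)\,dy .
$$
By (4), both integrands have integrable majorants independent of $n$. Fatou's lemma gives (c). ∎

### 4.4 Proof of Theorem 2.2

Let $K\ni0$ be a clique of size $\omega$, and put $K^0=K\setminus\{0\}$. Choose $y_0\in(0,L)\setminus\{u(i)\}$. Near $y_0$ the law $\mu$ has a continuous positive density. Put $\tau_l=1/|v(l)-y_0|$, with $\tau_l=0$ if $v(l)=y_0$, and write $\phi_l=\phi(v(l))$. Define
$$
w_j=\sum_{c\in K^0}\exp\Big(\tau_{j-c}-\sqrt{\tau_{j-c}}\sum_{c'\in K^0\setminus\{c\}}\phi_{j-c+c'}\Big). \tag{7}
$$
All offsets $-c$ and $c'-c$ belong to $B$, so this is a kernel. Call $l=j-c$ the *marker* of the corresponding term.

For a flat square there are $n+o(n)$ markers, and all but $o(n)$ of them satisfy $l+K^0\subset S$. Their variables $\tau_l$ are independent and identically distributed, with $\mathbb P(\tau_l>t)\sim c_0/t$ for some $c_0>0$. By Poisson approximation, the two largest, divided by $n$, converge in law to $(c_0/\Gamma_1,c_0/\Gamma_2)$, where $\Gamma_1<\Gamma_2$ are the first points of a unit Poisson process. Thus the largest value, attained at $l^*$, is of order $n$ in probability, and so is its gap to the second largest.

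Since $\phi\in L^2(\mu)$, the maximum of $|\phi_l|$ over the pixels involved is $o_P(\sqrt n)$. Every exponent in (7) is therefore $\tau_l+o_P(n)$, uniformly. Hence the terms with marker other than $l^*$ carry a total share of weight that tends to zero in probability, even after multiplication by $\max|\phi_l|$.

By exchangeability, $l^*+K^0\subset S$ with probability tending to 1. The terms with marker $l^*$ give the pixels $l^*+c$ weights proportional to $\exp(\sqrt{\tau_{l^*}}\,\phi_{l^*+c})$. Since $xe^{-\lambda x}\le1/\lambda$ for $x\ge0$, the resulting mean of $\phi$ is within $\omega/\sqrt{\tau_{l^*}}$ of the maximum. Thus
$$
\sum_j\pi_j\phi_j-\max_{c\in K^0}\phi_{l^*+c}\to0\quad\text{in probability}.
$$

Given $l^*$ and a large value $\tau_{l^*}=t$, the other pixels are independent, each with law $\mu$ or with law $\mu$ conditioned on $\tau<t$. As $\tau_{l^*}\to\infty$ in probability, the law of $(v(l^*+c))_{c\in K^0}$ tends to $\mu^{\otimes(\omega-1)}$ in total variation. This proves convergence in law.

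By Jensen's inequality and (4), $\mathbb E(\sum_j\pi_j\phi_j)^2\le\omega\int\phi^2d\mu$. So the expectations also converge. ∎

### 4.5 Proof of Theorem 2.3

By (4), inequality (3) follows once we show that $\mathbb P(|Q|=\omega)\le C_d\,n^{-1/(\omega-1)}$. We may assume $n\ge8\omega d^2$.

We use the following inequality of (Finner, 1992). If each event $E_j$ is determined by a subfamily of a finite family of independent variables, and each variable belongs to at most $s\ge1$ subfamilies, then $\mathbb P(\bigcap_jE_j)\le\prod_j\mathbb P(E_j)^{1/s}$.

Let $K\subset S$ be a clique of size $\omega$. No pixel belongs to all the sets $j+B$, $j\in K$, for it would enlarge the clique. Each $\zeta_j$ enters only one score. Finner's inequality with $s=\omega-1$ gives
$$
\mathbb P(U_j\le y\text{ for all }j\in K)\le y^\theta,\qquad\theta=\frac{\omega}{\omega-1}\le2 .
$$

Take $h\ge n/(2d^2)$ pixels as in (F), and let $U_*$ be the minimum of their variables $U_l$. It is independent of the scores in $K$, and $\mathbb EU_*^2\le2/h^2$. If $Q=K$, then $U_j\le U_*$ for all $j\in K$. Hence
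$$
\mathbb P(Q=K)\le\mathbb EU_*^\theta\le2h^{-\theta}.
$$
There are at most $2^{|B|}n$ such cliques, and (3) follows.

Now let the noise be Gaussian and $\omega=2$. Put $\epsilon=\mathbb E|Q|-1\le\min(1,C_d/n)$. By (4), $(1+\epsilon)\mu-\nu$ is a nonnegative measure of mass $\epsilon$, bounded by $2\mu$. Since $\mu$ has mean $u(i)$, for every $t>0$,
$$
|\mathbb E\hat v-u(i)|\le\epsilon t+2\,\mathbb E\big[|\eta|\mathbf 1\{|\eta|>t\}\big].
$$
Taking $t=\sigma\sqrt{2\log n}$ gives the stated bound, after enlarging $C_d$.

If $\omega\ge3$, Theorem 2.2 gives a limiting bias of at least $\sigma\,\mathbb E\max(Z_1,Z_2)=\sigma/\sqrt\pi$. ∎

### 4.6 Proofs for Impulse and Mixed Noises

*Proof of Corollary 3.1.* For the share of weight, take $A=\mathbb R\setminus\{u(i)\}$ in Theorem 2.1(b) and $\phi=-\mathbf 1_A$ in Theorem 2.2. If $u(i)=0$, then $|\hat v-u(i)|=\hat v$. Take $\phi(y)=-y$ in Theorems 2.1(c) and 2.2, and note that $\mathbb E\min(X_1,\dots,X_m)=p^mL/(m+1)$. ∎

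*Proof of Theorem 3.2.* Write
$$
v(l)=(1-\theta_l)\big(u(l)+s_lG_l\big)+\theta_l\big(L/2+s_lH_l\big).
$$
Here $\theta_l$ is Bernoulli$(p)$, $s_l$ is a uniform sign, $G_l$ has the law of $|\eta(l)|$, $H_l$ is uniform on $[0,L/2]$, and all are independent. Let $\mathbb E'$ denote expectation given the reference patch and all $G_l,H_l$.

Under this conditioning, $v(j)-u(i)$ is independent of $w_j$ and has mean $\beta=p(L/2-u(i))$. Moreover, $w_j$ is a function of the $|B|$ pairs $(\theta_l,s_l)$, $l\in j+B$. Each value of such a pair has probability at least $\kappa=\min(p,1-p)/2$. If $W_j$ is the largest of the finitely many possible values of $w_j$, then $\mathbb E'w_j\ge\kappa^{|B|}W_j$. Therefore
$$
\mathbb E'|\hat v-u(i)|\ge\frac{\big|\mathbb E'\sum_jw_j(v(j)-u(i))\big|}{\sum_jW_j}=|\beta|\,\frac{\sum_j\mathbb E'w_j}{\sum_jW_j}\ge|\beta|\,\kappa^{|B|}.
$$
Taking expectations proves the bound.

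By (4) and Jensen's inequality, the second moments of $\hat v$ are uniformly bounded. Convergence in probability would thus imply convergence in mean, which is impossible when $\beta\ne0$. ∎

*Proof of Theorem 3.3.* By scaling, take $L=1$. With $M$ fixed, let $\lambda$ be an integer tending to infinity, and put
$$
s=\lambda^3,\qquad r=\lambda s,\qquad p=\frac1{13s^2},\qquad H=\lambda^{3/4},\qquad a(z)=1+H\mathbf 1\{|z|<s\}.
$$
Take $s\times s$ squares $S_1,\dots,S_M$ at distance more than $3d$ from each other and from $i$. Let $u=0$ on $\mathcal N_i$ and on all windows centered in these squares, and $u=1$ elsewhere. Then $I_i\setminus\{i\}=S_1\cup\dots\cup S_M$, which gives the assertion about overlaps.

The weight (1) is a decreasing exponential function of $\Delta_j=P_j-2C_j+HR_j$, where
$$
P_j=\sum_{z\in B}v(j+z)^2,\qquad C_j=\sum_{z\in B}v(i+z)v(j+z),\qquad R_j=\sum_{0<|z|<s}\big(v(i+z)-v(j+z)\big)^2 .
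$$
We estimate these three terms uniformly in $j\in S$.

Let $S_c^+$ and $S_0^+$ be the sets of pixels at distance less than $s$ from $S_c$ and from $i$, respectively. They contain $O_P(1)$ impulses, so $\max_jR_j=O_P(1)$.

The probability that some $C_j$ has two nonzero terms is at most $Ms^2(d^2p^2)^2=O(\lambda^{-2})$. Thus $\max_jC_j=O_P(1)$.

Let $O_c=\bigcap_{j\in S_c}\mathcal N_j$. This square has side $d-s+1$ and contains $S_c^+$. For $j\in S_c$, the window $\mathcal N_j$ consists of $O_c$, four strips along its sides, and parts of four fixed $s\times s$ corner squares.

- The corner parts and $S_c^+$ contribute $O_P(1)$ to $P_j$.
- The strips have total width $2(s-1)$, so their expected contribution is a constant $\gamma$ independent of $j$ and $c$.
- The centered contribution of each strip is a partial sum of independent row or column sums, of total variance at most $psd=O(\lambda)$.

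Kolmogorov's maximal inequality now gives, uniformly in $c$ and $j\in S_c$,
$$
\Delta_j=\gamma+V_c+HR_j+O_P(\sqrt\lambda),\qquad V_c=\sum_{l\in O_c\setminus S_c^+}v(l)^2 . \tag{8}
$$

The $V_c$ are independent and identically distributed. Each is a sum of independent bounded variables, with variance of order $\lambda^2$. By the central limit theorem, $\min_{c\ne c'}|V_c-V_{c'}|/H\to\infty$ in probability. Let $c^*$ be the first index minimizing $V_c$. By (8), with probability tending to 1, every minimizer of $\Delta_j$ lies in $S_{c^*}$.

The index $c^*$ is independent of the pixels in $S_0^+,\dots,S_M^+$. Let $F$ be the event that $S_0^+$ contains no impulse and $S_{c^*}^+$ contains exactly one, at a pixel $j^*\in S_{c^*}$. Then
$$
\mathbb P(F)=s^2p\,(1-p)^{(2s-1)^2+(3s-2)^2-1}\to\frac1{13e}.
$$

Given $F$, the value $\xi=v(j^*)$ is uniform on $[0,1]$. On $F$ we have $R_{j^*}=0$, while $R_j=\xi^2$ for all other $j\in S_{c^*}$. Since $H/\sqrt\lambda\to\infty$, (8) shows that $j^*$ is the unique minimizer of $\Delta_j$ on $F$, outside an event of probability $o(1)$. When this happens, $\hat v\to\xi$ as $\sigma_r\to0$. As $\hat v\ge0$ always, Fatou's lemma gives
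$$
\liminf_{\sigma_r\to0}\mathbb E\hat v\ge\frac1{26e}-o(1).
$$
Since $26e<71$, it suffices to take $\lambda$ large and then $\sigma_r$ small.

Including $v(i)\ge0$ with the maximal weight at most doubles the denominator and does not decrease the numerator. This proves the last assertion. ∎

## 5 CONCLUSIONS

For square patches of fixed size, we have determined how much a weighted mean over many similar punctured patches can depend on the noise that its weights omit. In flat regions, its extreme asymptotic behavior is that of choosing among $(d+1)^2/4-1$ independent pixels. This number gives both the worst bias for Gaussian noise and the best rejection of impulses. Sum-free shapes remove the asymptotic Gaussian bias for all kernels, but no fixed shape gives consistency at every gray value for mixed noise. We do not know whether Theorem 2.1(b) holds for every shape with exponent $\omega-1$.
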